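\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\SW}{\mathsf{SW}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bmf}{\bm{f}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\markov}{-\!\!\circ\!\!-}

\title{Distributed Computing for Symmetric Functions: The Optimal One-Way Rate for Finite i.i.d.\ Sources Is a Hypergraph Entropy}
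\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Function computation with one encoder, side information at the decoder, and vanishing error probability is considered over finite alphabets. Kuzuoka and Watanabe showed that, for i.i.d.\ sources, the optimal rate for computing the type of a symbol-wise function is a conditional hypergraph entropy. Their theorem is extended here to every sequence of functions that is symmetric under permutations of the coordinates, including all functions of the joint type and all symbol-wise functions. The support of the source is arbitrary, and the hyperedges are the sets of letters that can be erased without losing the function value. Consequently, a given i.i.d.\ source admits only finitely many optimal rates for symmetric functions. The optimal rate for symmetric functions is also determined when the encoder's source has arbitrary memory, provided that its letter frequencies stay away from zero and the side information is produced by a positive memoryless channel.
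\end{abstract}

\section{Introduction}

We consider an encoder that observes $X^n$ and sends one message to a decoder that observes $Y^n$. The decoder has to output $f_n(X^n,Y^n)$ with vanishing error probability. Slepian-Wolf coding \cite{SW} works for every function, and the question is how far below its rate one can go for a given function.

Exact answers are known for several families of functions. Orlitsky and Roche solved the case of symbol-wise functions of i.i.d.\ sources \cite{OR}. Ahlswede and Csisz\'ar showed that sensitive functions of positive i.i.d.\ sources need the full Slepian-Wolf rate \cite{AC}; see \cite{KW15} for smooth sources. The closest work to ours is that of Kuzuoka and Watanabe \cite{KW}, who proved two coding theorems. For informative functions of smooth sources, the optimal rate is the Slepian-Wolf rate of a quantized source \cite[Theorem 1]{KW}. For the type of a symbol-wise function of an i.i.d.\ source with any support, it is the conditional entropy of the hypergraph of solvable sets \cite[Theorem 2]{KW}. Watanabe later applied informative functions to problems with several encoders \cite{Wat}.

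The converses in \cite{KW} read off information on $X_i$ from the reaction of $f_n$ to a change of $Y_i$. Many natural functions almost never react to such a change. Examples are a majority vote and the verdict of a goodness-of-fit test.

General permutation-invariant functions have been studied in communication complexity, where their worst-case cost is determined up to polynomial or polylogarithmic losses \cite{GKS,GHYY,HY}. Linear lower bounds are also known for thresholds of the Hamming distance \cite{JKS,CR}. Those results concern orders of growth. Our aim is the exact rate, for all symmetric functions at once.

\subsection{Contributions}

We call a set $w$ of letters \emph{erasable} if the decoder, knowing the type of $X^n$, can still compute $f_n$ with small error after all letters of $w$ in $X^n$ are replaced by one erasure symbol. Our main result (Theorem~\ref{thm:iid}) says that, for every i.i.d.\ source on finite alphabets and every sequence of symmetric functions, the optimal rate is the conditional entropy of the hypergraph of erasable sets. This hypergraph may vary with the type of $X^n$, and the largest entropy that occurs with non-vanishing probability is the one that counts. No regularity in the joint type or in $n$ is assumed.

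Both \cite[Theorem 2]{KW} and the one-way theorem of \cite{OR} are special cases. We also obtain explicit rates for sums in abelian groups, thresholds near the mean, and Pearson's test. In the three-card game of \cite{OR}, Bob needs rate $\frac12$ to count the rounds he won \cite{KW}. We show that he needs the same rate just to learn whether he won at least half of them, and that every function of the joint type has optimal rate $0$ or $\frac12$ for this source.

Our second result (Theorem~\ref{thm:memory}) allows $X^n$ to be non-stationary and non-ergodic, as long as its letter frequencies stay away from zero and $Y^n$ is its output through a positive memoryless channel. For these sources, a formula like that of \cite[Theorem 1]{KW} holds for all symmetric functions, informative or not. It does not extend to all smooth sources (Remark~\ref{rem:smooth}).

Both converses rest on Proposition~\ref{prop:conveyed}, which follows the principle of \cite{KW} of identifying what every good code must convey. Our circuits are a slight extension of the simple loops of \cite{KW}, and our direct part uses their coding scheme. Revealing a random sample to stabilize a posterior is an idea from \cite{Mon,RT}. Conditioning on $X$ at some coordinates and on $Y$ at the others is standard in converses with side information, and it also underlies the anti-concentration argument of \cite{RY}. The new step is to use the symmetry to chain about $\sqrt n$ increments of the posterior along a circuit.

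\subsection{Organization of Paper}

Sec.~\ref{sec:problem} states the problem, and Sec.~\ref{sec:idea} explains the converse informally. Sec.~\ref{sec:erasable} develops erasable sets. The two coding theorems are in Secs.~\ref{sec:iid} and \ref{sec:memory}, and Sec.~\ref{sec:conclusion} lists open questions. The lemmas and corollaries are proved in the appendices.

\subsection{Notation}

Alphabets are finite and logarithms have base 2. We write $[1:n]=\{1,\dots,n\}$, $X_A=(X_i:i\in A)$, and $P_{\bx}$ for the type of $\bx$. The \emph{composition} of a sequence is its vector of letter counts. The Euclidean and maximum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$.

A \emph{hypergraph} $\cG$ is a family of nonempty subsets of $\cX$, called hyperedges, that covers $\cX$. As in \cite{KW},
\[
H_{\cG}(X|Y):=\min\{I(W\wedge X|Y):W\markov X\markov Y,\ X\in W\in\cG\}.
\]
A partition $\Pi$ of $\cX$ is a hypergraph. Its block containing $a$ is $[a]_\Pi$, and $H_\Pi(X|Y)=H([X]_\Pi|Y)$.

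\section{Problem Formulation}\label{sec:problem}

Fix a channel $V$ from $\cX$ to $\cY$. Let $\cS:=\{(a,b):V(b|a)>0\}$ and $\cX_b:=\{a:(a,b)\in\cS\}$, and let $q$ be the smallest positive entry of $V$. The channel is \emph{positive} if $\cS=\cX\times\cY$. Except in Remark~\ref{rem:smooth}, our sources $(\bX,\bY)=\{(X^n,Y^n)\}_{n\ge1}$ have the form
\[
P_{X^nY^n}(\bx,\by)=P_{X^n}(\bx)\prod_{i=1}^nV(y_i|x_i).
\]
We write $Z_i=(X_i,Y_i)$ and $\bz=(\bx,\by)\in\cS^n$.

Let $\bmf=\{f_n\}$ with $f_n\colon\cS^n\to\cF_n$. A code consists of an encoder $\varphi_n\colon\cX^n\to\cM_n$ and a decoder $\psi_n\colon\cM_n\times\cY^n\to\cF_n$. It errs when $\psi_n(\varphi_n(X^n),Y^n)\ne f_n(X^n,Y^n)$.

\begin{definition}[Optimal Rate]
$R(\bX|\bY|\bmf)$ is the infimum of $\limsup_n\frac1n\log|\cM_n|$ over sequences of codes whose error probability tends to $0$. The optimal rate for reproducing $X^n$ is denoted by $R_{\SW}(\bX|\bY)$.
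\end{definition}

\begin{definition}[Symmetric Function]
A function $f_n$ is \emph{symmetric} if, for every permutation $\sigma$ of the coordinates and all $(\bx,\by),(\bx',\by)\in\cS^n$,
\[
f_n(\bx,\by)=f_n(\bx',\by)\ \Longrightarrow\ f_n(\sigma\bx,\sigma\by)=f_n(\sigma\bx',\sigma\by).
\]
A sequence $\bmf$ is symmetric if every $f_n$ is.
\end{definition}

\begin{example}
Functions of the joint type are symmetric. So are symbol-wise functions, and tuples of symmetric functions. The non-informative function of \cite[Example 6]{KW} is symmetric too, because for it $f_n(\bx,\by)=f_n(\bx',\by)$ holds exactly when $\bx'$ is $\bx$ or its complement.
\end{example}

\section{Motivating Idea}\label{sec:idea}

This section is informal and is not used in the proofs. Let $X^n$ and $Y^n$ be independent uniform bit strings, and let $f_n$ indicate whether their Hamming distance is at least $n/2$. Flipping $Y_i$ changes $f_n$ with probability of order $n^{-1/2}$. The error probability $\varepsilon$ of a code can be much larger, so the decoder's reaction to one flip need not reveal $X_i$.

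We look instead at the posterior distribution of $f_n$ given the message and $Y^n$, and we reveal the letters of $X^n$ one at a time. The posterior is a martingale whose squared increments add up to at most $2\varepsilon$ on average. A typical increment therefore has size $\sqrt{\varepsilon/n}$.

Suppose that the next letter is still uncertain, so that both of its values lead to almost the same posterior. By symmetry, that letter may be imagined at any revealed position. We can change a $0$ to a $1$ at a position where $y=0$, and then a $1$ to a $0$ at a position where $y=1$. This keeps the type of $\bx$, raises the distance by $2$, and moves the posterior by $O(\sqrt{\varepsilon/n})$.

After $\sqrt n$ repetitions the posterior has moved by only $O(\sqrt\varepsilon)$. The distance, however, has moved by $2\sqrt n$, which changes $f_n$ with constant probability. For small $\varepsilon$ this is impossible, so almost no letter was uncertain. In general, the letters that remain uncertain must form a set inside which such changes are harmless.

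\section{Erasable Hyperedges}\label{sec:erasable}

In this section $f_n$ is symmetric and $Q$ is a type on $\cX^n$. We call $Q$ \emph{$\beta$-regular} if $\min_aQ(a)\ge\beta$. Constants $c,C>0$, which may change from line to line, and the meaning of ``large $n$'' depend only on $V$ and on fixed parameters such as $\beta$ and $K$. They never depend on $n$, $Q$, $f_n$, $P_{X^n}$, or the code. The same holds for all parameters whose existence is asserted below. The lemmas are proved in Appendix~\ref{app:lemmas}.

\subsection{Erasable Sets and Circuits}

For nonempty $w\subseteq\cX$, let $\bx^w$ be $\bx$ with every letter of $w$ replaced by $*$.

\begin{definition}[Erasable Set]
Let $\tilde X^n$ be uniform on the type class of $Q$, and let $\tilde Y^n$ be its output through $V$. The set $w$ is \emph{$\eta$-erasable} for $(f_n,Q)$ if some map $\chi$ satisfies
\[
\Pr\big(\chi((\tilde X^n)^w,\tilde Y^n)\ne f_n(\tilde X^n,\tilde Y^n)\big)\le\eta.
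\]
The family of all such sets is denoted by $\cG_n(Q,\eta)$. It contains the singletons, so it is a hypergraph.
\end{definition}

To test erasability we use local changes of $\bx$. The \emph{count} $N(\bz)\in\mathbb Z^{\cS}$ lists how often each pair occurs in $\bz$. Rows are indexed by $\cX$, columns by $\cY$, and $e_{ab}$ is the unit vector at $(a,b)$.

\begin{definition}[Circuit and Switch]
A \emph{circuit in $w$} is a sequence $\omega=(a_0,b_1,a_1,\dots,b_\ell,a_\ell)$ in which $\ell\ge2$, $a_\ell=a_0$, the letters $a_1,\dots,a_\ell\in w$ are distinct, and $a_{j-1},a_j\in\cX_{b_j}$ for all $j$. It is a \emph{swap} if $\ell=2$ and $b_1=b_2$. Put
\[
\gamma_\omega:=\sum_{j=1}^{\ell}(e_{a_jb_j}-e_{a_{j-1}b_j}).
\]
A \emph{$t$-fold switch} of $\bz$ along $\omega$ selects, for each $j$, $t$ positions at which $\bz$ has $(a_{j-1},b_j)$, and writes $(a_j,b_j)$ there.
\end{definition}

A switch keeps $\by$ and $P_{\bx}$ and adds $t\gamma_\omega$ to the count. We have $\|\gamma_\omega\|_\infty\le1$, and reversing $\omega$ negates $\gamma_\omega$. Two $t$-fold switches along $\omega$ that start from the same count differ by a permutation of the coordinates. Hence either all of them change the value of $f_n$ or none does. We call a count \emph{$(\omega,t)$-sensitive} if such a switch is possible and changes $f_n$.

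For a composition $k=(k_a:a\in\cX)$, let $\pi_k$ be the distribution of the count when a sequence of composition $k$ is sent through $V$. Its mean is $\mu_k(a,b)=k_aV(b|a)$. Put $d:=|\cS|-|\cX|$ and
\[
\cB_k(\rho):=\{s\in\mathbb Z^{\cS}:s\text{ has row sums }k,\ \|s-\mu_k\|_\infty\le\rho\sqrt n\}.
\]
The density of sensitive counts is
\[
\Delta_K(w):=\max_{\omega,t}\ n^{-d/2}\,\big|\{s\in\cB_{nQ}(K):s\text{ is }(\omega,t)\text{-sensitive}\}\big|,
\]
where $\omega$ runs over the circuits in $w$ and $1\le t\le K\sqrt n$. It is $0$ if $w$ has no circuit.

\begin{lemma}\label{lem:local}
Fix $\beta,\rho>0$. Let $n$ be large and $\beta n\le k_a\le n$ for all $a$. Then every $s\in\cB_k(\rho)$ has all entries at least $cn$ and satisfies $c\le n^{d/2}\pi_k(s)\le C$. Moreover, $|\cB_k(\rho)|\ge cn^{d/2}$ and $\pi_k(\cB_k(\rho))\ge1-2|\cS|e^{-2\rho^2}$.
\end{lemma}

\begin{lemma}\label{lem:few}
Fix $\beta>0$ and $K\ge1$. For large $n$, $\beta$-regular $Q$, and all $\eta$, every $\eta$-erasable set $w$ satisfies $\Delta_K(w)\le C\eta$.
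\end{lemma}

\subsection{What Suffices and What Is Conveyed}

Let $\Gamma_w$ be the group of vectors in $\mathbb Z^{\cS}$ that are supported in $w\times\cY$ and have zero row and column sums. It is generated by the vectors $\gamma_\omega$ of circuits in $w$, because an integer circulation on the bipartite graph $\cS$ is a sum of simple cycles.

For a hypergraph $\cG$, let $\Gamma_{\cG}:=\sum_{w\in\cG}\Gamma_w$. Join two letters of $\cX_b$ when they share a hyperedge, and let $[a]_b$ be the connected component of $a$ in the resulting graph on $\cX_b$. Define
\[
T_{\cG}(\bz):=\big(([x_i]_{y_i})_{i=1}^n,\ N(\bz)+\Gamma_{\cG}\big).
\]

\begin{lemma}\label{lem:T}
(a) If $x_i\in w_i\in\cG$ for all $i$, then $T_{\cG}(\bz)$ is determined by $\by$, $\bw$, and the joint type of $(\bw,\bx)$. In particular, for a partition $\Pi$, $T_\Pi(\bz)$ is determined by $\by$, $([x_i]_\Pi)_i$, and $P_{\bx}$.

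(b) If $V$ is positive and $\Pi$ is the partition into connected components of $\cG$, then $T_{\cG}=T_\Pi$.
\end{lemma}

We say that $T_{\cG}$ \emph{determines $f_n$ within $\xi$ on $Q$} if some function of $(T_{\cG}(Z^n),Y^n)$ equals $f_n(Z^n)$ with probability at least $1-\xi$ whenever a fixed $\bx$ of type $Q$ is sent through $V$.

\begin{lemma}\label{lem:glue}
For all $\beta,\xi>0$ there are $K\ge1$ and $\theta>0$ such that the following holds for large $n$, $\beta$-regular $Q$, and every $\cG$. If $\Delta_K(w)\le\theta$ for all $w\in\cG$, then $T_{\cG}$ determines $f_n$ within $\xi$ on $Q$.
\end{lemma}

Lemmas~\ref{lem:few} and \ref{lem:glue} immediately give the next statement. It says that sets which are erasable one at a time can be used together.

\begin{proposition}\label{prop:suffices}
For all $\beta,\xi>0$ there is $\eta>0$ such that, for large $n$, $\beta$-regular $Q$, and every hypergraph $\cG\subseteq\cG_n(Q,\eta)$, $T_{\cG}$ determines $f_n$ within $\xi$ on $Q$.
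\end{proposition}

In the other direction, any good code, supplemented by a small sample of $X^n$, confines most letters to erasable sets.

\begin{proposition}\label{prop:conveyed}
For all $\beta,\eta>0$ and $0<\lambda\le1$ there is $\varepsilon>0$ such that the following holds for large $n$. Let $X^n$ have any distribution on the type class of a $\beta$-regular $Q$, and let $(\varphi_n,\psi_n)$ have error probability at most $\varepsilon$. Then there are a set $A\subseteq[1:n]$ with $|A|\le\lambda n$ and random sets $W_1,\dots,W_n\in\cG_n(Q,\eta)$ such that $W_i$ is a function of $(\varphi_n(X^n),X_A,(Y_j)_{j\ne i})$ and
\[
\frac1n\sum_{i=1}^n\Pr(X_i\notin W_i)\le\lambda.
\]
\end{proposition}

\subsection{Proof of Proposition~\ref{prop:conveyed}}

Let $\kappa:=\lambda/(2^{|\cX|}+|\cX|)$, $m:=\lfloor\kappa n\rfloor$, $M:=\varphi_n(X^n)$, and $F:=f_n(Z^n)$. For $A\subseteq[1:n]$ and $i\notin A$, put $A':=[1:n]\setminus(A\cup\{i\})$ and
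\[
U(A,i):=(M,X_A,Y_{A'}),\qquad W(A,i):=\{a:\Pr(X_i=a\mid U(A,i))\ge\kappa\}.
\]
The set $W(A,i)$ is nonempty since $\kappa\le1/|\cX|$.

Independently of the source and of each other, draw a uniform ordering of $[1:n]$ and a uniform $J\in\{m+1,\dots,2m\}$. Let $\sA$ be the set of the first $J-1$ positions in the ordering, and let $I$ be the $J$th position. Write $U=U(\sA,I)$ and $W=W(\sA,I)$. In Steps 1--3 we prove that, for each fixed $K\ge1$ and large $n$,
\begin{equation}\label{eq:claim}
\Pr(W=w)\ge\kappa\quad\Longrightarrow\quad\Delta_K(w)\le C\varepsilon,
\end{equation}
where $C$ does not depend on $\varepsilon$. Fix $w$ with $\Pr(W=w)\ge\kappa$.

\emph{Step 1: Choosing a realization.}
Let $\delta_v$ be the unit vector of $\mathbb R^{\cF_n}$ at $v$, and let $p_A:=\Ex[\delta_F\mid M,X_A,Y^n]$. Conditional expectation minimizes the mean squared error, so for every $A$,
\[
\Ex\|\delta_F-p_A\|^2\le\Ex\|\delta_F-\delta_{\psi_n(M,Y^n)}\|^2\le2\varepsilon.
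\]
Along the initial segments of a fixed ordering, $p_A$ is a martingale from $p_\emptyset$ to $\delta_F$. Its mean squared increments thus sum to at most $2\varepsilon$. Let $k'$ be the composition of $X_{\sA'}$. The variables
\[
\Xi_1:=\|p_{\sA\cup\{I\}}-p_{\sA}\|^2,\quad
\Xi_2:=\|\delta_F-p_{\sA\cup\{I\}}\|^2,\quad
\Xi_3:=\|N(Z_{\sA'})-\mu_{k'}\|^2
\]
have means at most $2\varepsilon/m$, $2\varepsilon$, and $n$, respectively. The last bound holds because the channel is memoryless.

By Markov's inequality, each $\Ex[\Xi_j\mid\sA,I,U]$ exceeds $4/\kappa$ times its bound with probability at most $\kappa/4$. By Chebyshev's inequality for sampling without replacement, the probability that some letter occurs fewer than $\beta\kappa n/2$ times in $X_{\sA}$ is at most $C/n<\kappa/4$. Hence some value $(A,i,u)$ of $(\sA,I,U)$ has positive probability and the following properties: $W=w$; the composition $k$ of $x_A$ satisfies $\min_ak_a\ge\beta\kappa n/2$; and
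\begin{equation}\label{eq:good}
\Ex[\Xi_1\mid A,i,u]\le\frac{C\varepsilon}{n},\qquad
\Ex[\Xi_2\mid A,i,u]\le C\varepsilon,\qquad
\Ex[\Xi_3\mid A,i,u]\le\frac{4n}{\kappa}.
\end{equation}
We condition on this value in Steps 2 and 3.

\emph{Step 2: Changing one letter.}
For $a\in w$ and $(a,b)\in\cS$, the event $Z_i=(a,b)$ has probability at least $\kappa q$. Given also $X_i=a$, the variables $Y_A$, $Y_i$, and $Z_{A'}$ are independent, and $Y_A$ is distributed as the channel output of $x_A$. This is because $M$ depends on $X^n$ only. In particular, $N(Z_A)$ has distribution $\pi_k$.

Let $Z^a$ have the conditional distribution of $Z_{A'}$ given $X_i=a$. Its $\cY$-part is the same fixed sequence $y_{A'}$ for every $a\in w$. For \emph{every} $\bz\in\cS^{A\cup\{i\}}$, whether or not it is consistent with $u$, define
\[
v_a(\bz):=\Ex\big[\delta_{f_n(\bz,Z^a)}\big].
\]
Then $p_{A\cup\{i\}}=v_{X_i}(Z_{A\cup\{i\}})$ whenever $X_i\in w$.

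Suppose that $\bz$ and $\bz'$ have the same $\cY$-part. We have
\[
\langle v_a(\bz),v_{a'}(\bz')\rangle=\Pr\big(f_n(\bz,Z^a)=f_n(\bz',\tilde Z^{a'})\big),
\]
where $\tilde Z^{a'}$ is a copy of $Z^{a'}$ independent of $Z^a$. Since $f_n$ is symmetric, this number is unchanged when one permutation of $A\cup\{i\}$ is applied to both $\bz$ and $\bz'$. The following quantities are therefore well defined:
\begin{itemize}
\item $g_a(s):=\Ex\|\delta_{f_n(\bz,Z^a)}-v_a(\bz)\|^2=1-\|v_a(\bz)\|^2$, where $\bz$ is any sequence with count $s$;
\item $D_{a,a',b}(r):=\|v_a(\bz)-v_{a'}(\bz')\|$ for distinct $a,a'\in w\cap\cX_b$, where $\bz$ has $(a,b)$ and $\bz'$ has $(a',b)$ at some position, they agree elsewhere, and their common part has count $r$.
\end{itemize}

The vector $p_A$ is a function of $(u,Y_A,Y_i)$, so it takes the same value for $X_i=a$ and for $X_i=a'$. Using $\|v-v'\|^2\le2\|v-p_A\|^2+2\|v'-p_A\|^2$ and \eqref{eq:good}, we get
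\[
\kappa q\sum_r\pi_k(r)D_{a,a',b}(r)^2\le2\Ex[\Xi_1\mid A,i,u]\le\frac{C\varepsilon}n,\qquad
\kappa q\sum_r\pi_k(r)g_a(r+e_{ab})\le C\varepsilon.
\]
Put $\rho:=K+1+3/\kappa$. The lower bound on $\pi_k$ in Lemma~\ref{lem:local} now gives
\begin{equation}\label{eq:sums}
\sum_{r\in\cB_k(\rho+K)}D_{a,a',b}(r)^2\le C\varepsilon n^{d/2-1},\qquad
\sum_{r\in\cB_k(\rho+K)}g_a(r+e_{ab})\le C\varepsilon n^{d/2}.
\end{equation}

\emph{Step 3: Going around a circuit.}
Fix a circuit $\omega=(a_0,b_1,\dots,a_\ell)$ in $w$ and $1\le t\le K\sqrt n$. Read the indices of $a_j$ and $b_j$ modulo $\ell$, and write $a=a_0$ and $e=e_{a_0b_1}$. For each $r\in\cB_k(\rho)$, take $\bz_r\in\cS^{A\cup\{i\}}$ with count $r+e$, and let $\bz'_r$ be a $t$-fold switch of it along $\omega$. The switch is possible by Lemma~\ref{lem:local}.

Carry out the switch in $t\ell$ moves, where move $j$ turns one $(a_{j-1},b_j)$ into $(a_j,b_j)$. The positions not touched by move $j$ have count $r+\zeta_j$, where
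\[
\zeta_j=\sum_{l=1}^{j-1}(e_{a_lb_l}-e_{a_lb_{l+1}}).
\]
This vector does not depend on $r$, has zero row sums, and satisfies $\|\zeta_j\|_\infty\le t$. Thus $r+\zeta_j\in\cB_k(\rho+K)$.

Apply $v_{a_j}$ to the sequence obtained after $j$ moves. Since $a_{t\ell}=a$, the triangle and Cauchy-Schwarz inequalities give
\[
\|v_a(\bz_r)-v_a(\bz'_r)\|^2\le t\ell\sum_{j=1}^{t\ell}D_{a_{j-1},a_j,b_j}(r+\zeta_j)^2.
\]
By \eqref{eq:sums} and $(t\ell)^2\le Cn$, the sum of the left side over $r\in\cB_k(\rho)$ is at most $C\varepsilon n^{d/2}$. Passing from one unit vector to the other through $v_a(\bz_r)$ and $v_a(\bz'_r)$, we also have
\begin{align*}
2\Pr\big(f_n(\bz_r,Z^a)\ne f_n(\bz'_r,Z^a)\big)
&=\Ex\|\delta_{f_n(\bz_r,Z^a)}-\delta_{f_n(\bz'_r,Z^a)}\|^2\\
&\le3\big[g_a(r+e)+\|v_a(\bz_r)-v_a(\bz'_r)\|^2+g_a(r+t\gamma_\omega+e)\big].
\end{align*}
The event on the left says exactly that $r+e+N(Z^a)$ is $(\omega,t)$-sensitive. Summing over $r$ and using \eqref{eq:sums} again,
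\begin{equation}\label{eq:count}
\Ex\,\big|\{r\in\cB_k(\rho):r+e+N(Z^a)\text{ is }(\omega,t)\text{-sensitive}\}\big|\le C\varepsilon n^{d/2}.
\end{equation}

Given $X_i=a$, the composition $k'$ is fixed, since $X^n$ has type $Q$. By \eqref{eq:good}, $\Ex\|N(Z^a)-\mu_{k'}\|^2\le4n/\kappa^2$. So $\|N(Z^a)-\mu_{k'}\|_\infty\le3\sqrt n/\kappa$ with probability at least $5/9$. On this event, every $s\in\cB_{nQ}(K)$ satisfies $s-e-N(Z^a)\in\cB_k(\rho)$, because $\mu_k$ is linear in $k$. Hence \eqref{eq:count} bounds the number of $(\omega,t)$-sensitive counts in $\cB_{nQ}(K)$ by $C\varepsilon n^{d/2}$. This proves \eqref{eq:claim}.

\emph{Step 4: Fixing the sample.}
Take $K$ and $\theta$ from Lemma~\ref{lem:glue} with $\xi=\eta$, and choose $\varepsilon$ so that $C\varepsilon\le\theta$ in \eqref{eq:claim}. If $\Pr(W=w)\ge\kappa$, apply Lemma~\ref{lem:glue} to the partition made of $w$ and singletons. Together with Lemma~\ref{lem:T}(a), it shows that $w$ is $\eta$-erasable. Therefore $\Pr(W\notin\cG_n(Q,\eta))\le2^{|\cX|}\kappa$. Also, $\Pr(X_I\notin W)\le|\cX|\kappa$ by the definition of $W$.

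It follows that, given some value $A$ of $\sA$, the union of these two events has probability at most $\lambda$. Given $\sA=A$, the position $I$ is uniform outside $A$, and $|A|\le2\kappa n\le\lambda n$. For $i\notin A$, let $W_i$ be $W(A,i)$ if this set is $\eta$-erasable, and a fixed singleton otherwise. For $i\in A$, let $W_i:=\{X_i\}$. These sets have the required properties.\hfill$\square$

\section{Results for i.i.d.\ Sources}\label{sec:iid}

In this section the source is i.i.d.\ with distribution $P_{XY}$ of arbitrary support. Without loss of generality, $P_X(a)>0$ for all $a$, and we take $V=P_{Y|X}$.

\subsection{Coding Theorem}

Let $H^*(\bmf)$ be the smallest $R\ge0$ such that
\begin{equation}\label{eq:Hstar}
\lim_{n\to\infty}\Pr\big(H_{\cG_n(P_{X^n}^{\rm emp},\eta)}(X|Y)>R\big)=0\quad\text{for every }\eta>0,
\end{equation}
where $P_{X^n}^{\rm emp}$ is the random type of $X^n$. There are finitely many numbers $H_{\cG}(X|Y)$, and one of them is $0$. Condition \eqref{eq:Hstar} is unchanged when $R$ is rounded down to the nearest of these numbers. So the minimum exists and is one of them.

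\begin{theorem}\label{thm:iid}
For every i.i.d.\ source on finite alphabets and every symmetric $\bmf$,
\[
R(\bX|\bY|\bmf)=H^*(\bmf).
\]
\end{theorem}

The following consequences are proved in Appendix~\ref{app:cor}.

\begin{corollary}\label{cor:finite}
For an i.i.d.\ source and symmetric $\bmf$, the optimal rate equals $H_{\cG}(X|Y)$ for some hypergraph $\cG$. If $P_{XY}$ is positive, it equals $H([X]_\Pi|Y)$ for some partition $\Pi$. Whenever the optimal rate is $0$, sending only the type of $X^n$ gives vanishing error probability.
\end{corollary}

For a map $\alpha$ from $\cS$ to an abelian group, call $w$ \emph{$\alpha$-solvable} if $\sum_{(a,b)}\gamma(a,b)\alpha(a,b)=0$ for all $\gamma\in\Gamma_w$.

\begin{corollary}\label{cor:explicit}
For an i.i.d.\ source, $R(\bX|\bY|\bmf)=H_{\cG}(X|Y)$ in each of the following cases.
\begin{enumerate}
\item[(a)] $f_n(\bz)=\big((f(z_i))_{i=1}^n,\sum_i\alpha(z_i)\big)$. Here $\cG$ consists of the $\alpha$-solvable sets $w$ such that $f(\cdot,b)$ is constant on $w\cap\cX_b$ for every $b$.
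\item[(b)] $f_n(\bz)=\bm1[\sum_i\alpha(z_i)\ge\tau_n]$, with $\alpha$ real-valued and $\tau_n=n\Ex[\alpha(X,Y)]+O(\sqrt n)$. Here $\cG$ consists of the $\alpha$-solvable sets.
\item[(c)] $f_n(\bz)=\bm1\big[\sum_{z\in\cS}(N(\bz)(z)-nP_{XY}(z))^2/(nP_{XY}(z))\le\tau\big]$, with $\tau>0$ fixed. Here $\cG$ consists of the sets with $\Gamma_w=\{0\}$.
\end{enumerate}
\end{corollary}

Case (a) with $\alpha=0$ is the one-way theorem of \cite{OR}. Case (a) with constant $f$, and with $\alpha$ taking unit vectors of an integer lattice as values, is \cite[Theorem 2]{KW}. By (b), one threshold bit costs as much as the whole sum. By (c), the verdict of Pearson's test costs as much as the joint type.

\begin{example}[Card Game]
Let $(X,Y)$ be uniform on the six pairs of distinct elements of $\{0,1,2\}$, and let $\alpha(x,y)=\bm1[x<y]$ indicate that Bob wins the round. The graph $\cS$ is a cycle of length six, so $\Gamma_w=\{0\}$ when $|w|\le2$. These sets are $0$-erasable for every function of the joint type, and their hypergraph has entropy $\frac12$ \cite[Example 10]{KW}. Adding the hyperedge $\cX$ lowers the entropy to $0$. Hence every sequence of functions of the joint type has optimal rate $0$ or $\frac12$.

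The alternating sum of $\alpha$ around the cycle is $\pm1$. So the rate is $\frac12$ both for the parity of Bob's score and for deciding whether his score is at least $n/2$.
\end{example}

\begin{example}[Dependence on the Type]
Let $X=(X',X'')$ be two independent uniform bits, and let $Y$ be constant. Let $f_n$ be $\bx'$ if $\bx'$ has even weight, and $\bx''$ otherwise. This function is symmetric, and rate $1$ clearly suffices. For small $\eta$ and typical types, Lemma~\ref{lem:few} shows that only singletons are erasable for both parities. A hypergraph common to all typical types would thus have entropy $2$.
\end{example}

\begin{remark}
Symmetry cannot be dropped. Reproducing the first $\lfloor\rho n\rfloor$ letters of $X^n$ has optimal rate $\rho H(X|Y)$ for every $\rho\in[0,1]$.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:iid}}

Throughout the proof, $\beta:=\frac12\min_aP_X(a)$.

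\begin{IEEEproof}[Converse part]
We verify \eqref{eq:Hstar} for $R:=R(\bX|\bY|\bmf)$. First, there is $0<\delta\le\beta$ with the following property. Let $W$ take values in a hypergraph $\cG$, and suppose that $W\markov X'\markov Y'$, $P_{Y'|X'}=V$, and
\begin{equation}\label{eq:robust}
\|P_{X'}-P_X\|_\infty\le\delta,\qquad\Pr(X'\notin W)\le\delta,\qquad I(W\wedge X'|Y')\le R+\delta.
\end{equation}
Then $H_{\cG}(X|Y)\le R$. Otherwise, one of the finitely many hypergraphs with $H_{\cG}(X|Y)>R$ would admit such variables for a sequence $\delta\to0$. A limit point of their distributions would show that $H_{\cG}(X|Y)\le R$.

Fix $\eta>0$ and $0<\lambda\le\delta$ with $\lambda\log|\cX|\le\delta/3$. Let $\varepsilon$ be given by Proposition~\ref{prop:conveyed}. Take codes with vanishing error probability and $\log|\cM_n|\le n(R+\delta/3)$ for large $n$. Call $Q$ \emph{good} if $\|Q-P_X\|_\infty\le\delta$ and the error probability given the type $Q$ is at most $\varepsilon$. By the law of large numbers and Markov's inequality, the type of $X^n$ is good with probability tending to $1$.

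Condition on a good type $Q$, so that $X^n$ is uniform on its class. Take $A$ and $W_1,\dots,W_n$ from Proposition~\ref{prop:conveyed}, and let $J$ be independent and uniform on $[1:n]$. Then $P_{X_J}=Q$. Since $W_i$ does not use $Y_i$, we have $W_J\markov X_J\markov Y_J$. The standard bound on the size of a type class gives
\[
H(X^n|Y^n)=H(X^n)+H(Y^n|X^n)-H(Y^n)\ge nH(X_J|Y_J)-|\cX|\log(n+1).
\]
Consequently,
\begin{align*}
n(R+2\delta/3)&\ge I(X^n\wedge\varphi_n(X^n),X_A|Y^n)\\
&\ge H(X^n|Y^n)-\sum_{i=1}^nH(X_i|W_i,Y_i)\\
&\ge nI(W_J\wedge X_J|Y_J)-|\cX|\log(n+1).
\end{align*}
For large $n$, the triple $(W_J,X_J,Y_J)$ satisfies \eqref{eq:robust}. Hence $H_{\cG_n(Q,\eta)}(X|Y)\le R$ for all good $Q$, and $H^*(\bmf)\le R$.
\end{IEEEproof}

\begin{IEEEproof}[Direct part]
Each $T_{\cG}$ can be computed with vanishing error at any rate above $H_{\cG}(X|Y)$, by the scheme of \cite{KW}. Indeed, let $P_{W|X}$ be optimal. At any rate above $I(W\wedge X|Y)$, quantization and binning \cite[Sec.~11.3]{EK} achieve the following with probability tending to $1$: the encoder selects a sequence $\bw$ whose joint type with $X^n$ is supported in the support of $P_{WX}$, and the decoder recovers $\bw$. The encoder appends this joint type, and Lemma~\ref{lem:T}(a) applies.

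By \eqref{eq:Hstar} and a diagonal argument, there is a sequence $\eta_n\to0$ such that, with probability tending to $1$, the type $Q$ of $X^n$ is $\beta$-regular and $\cG(Q):=\cG_n(Q,\eta_n)$ has entropy at most $H^*(\bmf)$. For the other types, set $\cG(Q):=\{\cX\}$.

Fix $R>H^*(\bmf)$, and prepare a code of rate $R$ for $T_{\cG}$ for each $\cG$ with entropy at most $H^*(\bmf)$. The encoder sends $Q$, followed by the message of the code for $T_{\cG(Q)}$. The number of prepared codes is bounded, so with probability tending to $1$ none of them errs. By Proposition~\ref{prop:suffices}, the decoder then computes $f_n$ from $Q$, $T_{\cG(Q)}(Z^n)$, and $Y^n$ with vanishing error probability. Thus $R(\bX|\bY|\bmf)\le R$.
\end{IEEEproof}

\section{Results for Sources with Memory}\label{sec:memory}

\subsection{Coding Theorem}

We now let $X^n$ have memory and take $V$ positive. Such sources are smooth in the sense of \cite{KW}: changing one letter of $\by$ changes $P_{X^nY^n}(\bx,\by)$ by at most a constant factor.

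Let $\Pi_n(Q,\eta)$ be the partition of $\cX$ into the connected components of $\cG_n(Q,\eta)$. Let $[X^n]_\eta:=([X_i]_\Pi)_{i=1}^n$ with $\Pi=\Pi_n(P^{\rm emp}_{X^n},\eta)$. These sequences form a source $[\bX]_\eta$ over the alphabet $2^{\cX}$.

\begin{theorem}\label{thm:memory}
Let $Y^n$ be the output of a positive memoryless channel with input $X^n$. Suppose that, for some $\beta>0$, the type of $X^n$ is $\beta$-regular with probability tending to $1$. Then, for every symmetric $\bmf$,
\begin{equation}\label{eq:memory}
R(\bX|\bY|\bmf)=\sup_{\eta>0}R_{\SW}([\bX]_\eta|\bY).
\end{equation}
\end{theorem}

The condition on $\bX$ holds for every stationary ergodic source whose marginal has full support, and for finite mixtures of such sources.

\begin{example}
Let $V$ be a binary symmetric channel with crossover probability $0<p<1$, and let $f_n$ indicate whether the Hamming distance is at least $np$. On $\cB_{nQ}(1)$ the distance is within $2\sqrt n$ of $np$. So an $O(\sqrt n)$-fold switch along the circuit $(0,0,1,1,0)$, or along its reverse, changes $f_n$. By Lemmas~\ref{lem:local} and \ref{lem:few}, $\{0,1\}$ is not $\eta$-erasable for small $\eta$, large $n$, and $\beta$-regular $Q$. The optimal rate is therefore $R_{\SW}(\bX|\bY)$ for every $\bX$ allowed in the theorem.
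\end{example}

\begin{remark}\label{rem:smooth}
Smoothness alone does not yield a formula like \eqref{eq:memory}. Let $X^n$ be uniform bits and $Y^n=X^n\oplus E^n$, with $E^n$ independent of $X^n$. Let the first half of $E^n$ be uniform. Let the second half be independent of the first, with probability proportional to $2^{-|j-n/4|}$ on each string of weight $j$. This source is smooth.

The second half has weight $n/4+O(1)$ in probability. Whether the Hamming distance reaches $n/2$ is thus decided, with probability tending to $1$, by the first half. Corollary~\ref{cor:explicit}(b), applied to that half, gives the optimal rate $\frac12$. On the other hand, $P_{X^n|Y^n}(\bx|\by)\le2^{-n+o(n)}$. So quantizing $X^n$ by any type-dependent partition of $\{0,1\}$ gives Slepian-Wolf rate $0$ or $1$.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:memory}}

\begin{IEEEproof}[Converse part]
Fix $\eta>0$ and a sequence of codes with vanishing error probability. For each fixed $\lambda$, Proposition~\ref{prop:conveyed} applies conditionally on the type of $X^n$, except for types of vanishing total probability. The same is then true for some sequence $\lambda_n\to0$.

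Estimate the $i$th letter of $[X^n]_\eta$ by the block of $\Pi_n(Q,\eta)$ that contains $W_i$. This is correct whenever $X_i\in W_i$. By Markov's inequality, with probability tending to $1$, at most $n\sqrt{\lambda_n}$ letters are wrong.

For given $\by$, the estimate is determined by $(Q,\varphi_n(X^n),X_A)$, so it has at most $|\cM_n|2^{o(n)}$ possible values. Hamming balls of radius $n\sqrt{\lambda_n}$ have $2^{o(n)}$ points. Hence, with probability tending to $1$, $[X^n]_\eta$ lies in a list of size $|\cM_n|2^{o(n)}$ that depends only on $Y^n$. Random binning of $[X^n]_\eta$ now gives $R_{\SW}([\bX]_\eta|\bY)\le\limsup_n\frac1n\log|\cM_n|$.
\end{IEEEproof}

\begin{IEEEproof}[Direct part]
Let $R$ exceed the right side of \eqref{eq:memory}. A diagonal argument gives $\eta_n\to0$ and codes of rate at most $R$ that reproduce $[X^n]_{\eta_n}$ with vanishing error. The encoder also sends the type $Q$. By Lemma~\ref{lem:T}, the decoder obtains $T_{\cG}(Z^n)$ for $\cG=\cG_n(Q,\eta_n)$. Proposition~\ref{prop:suffices} holds for every input of type $Q$, so it applies whatever $P_{X^n}$ is. The decoder thus computes $f_n$ with vanishing error probability.
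\end{IEEEproof}

\section{Conclusion}\label{sec:conclusion}

For i.i.d.\ sources, the hypergraph entropy found in \cite{KW} governs all symmetric functions. Quantizing to hyperedges, binning, and sending types is always optimal, once the hypergraph is chosen according to the type of $X^n$.

We have not treated sources that combine memory with restricted support, nor a fixed positive error probability. Interactive protocols are another natural question, since there the statistic to be computed next may depend on those already computed.

\appendices

\section{Proofs of Lemmas \ref{lem:local}--\ref{lem:glue}}\label{app:lemmas}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:local}]
Each entry of $s$ is at least $\beta qn-\rho\sqrt n\ge cn$. Under $\pi_k$ the rows are independent multinomial vectors. By Stirling's formula, $\pi_k(s)$ is within constant factors of
\[
n^{-d/2}\exp\Big(-\sum_{z\in\cS}s(z)\ln\frac{s(z)}{\mu_k(z)}\Big).
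\]
Since $s$ and $\mu_k$ have the same total, the sum lies between $0$ and $\sum_z(s(z)-\mu_k(z))^2/\mu_k(z)\le|\cS|\rho^2/(\beta q)$.

To get $cn^{d/2}$ points of $\cB_k(\rho)$, choose all entries but one in each row within $\rho\sqrt n/|\cY|$ of their means. The last claim is Hoeffding's inequality applied to each entry.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:few}]
Let $\chi$ witness erasability, and let $\epsilon(s)$ be its error probability given the count $s$. Given its count, the sequence is uniformly distributed. A uniformly chosen switch of a uniform sequence of count $s$ has a permutation-invariant distribution. It is therefore uniform among sequences of count $s+t\gamma_\omega$.

A switch along a circuit in $w$ does not alter the input of $\chi$. Thus $\epsilon(s)+\epsilon(s+t\gamma_\omega)\ge1$ for every $(\omega,t)$-sensitive $s$. By Lemma~\ref{lem:local}, the number of such $s\in\cB_{nQ}(K)$ is at most
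\[
2\sum_{s\in\cB_{nQ}(2K)}\epsilon(s)\le Cn^{d/2}\sum_s\pi_{nQ}(s)\epsilon(s)\le C\eta n^{d/2}.
\]
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:T}]
(a) The class $[x_i]_{y_i}$ is the one containing $w_i\cap\cX_{y_i}$. Write $N(\bz)=\sum_wN_w$, where $N_w$ counts the positions with $w_i=w$. The row and column sums of $N_w$ are known, so $N_w$ is known modulo $\Gamma_w$.

(b) For positive $V$, we have $[a]_b=[a]_\Pi$ for all $b$. Moreover, $\Gamma_w$ is generated by the vectors $e_{ab}-e_{a'b}-e_{ab'}+e_{a'b'}$ with $a,a'\in w$. These telescope along chains of hyperedges, so $\Gamma_{\cG}=\Gamma_\Pi$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:glue}]
Write $\cB(\cdot)=\cB_{nQ}(\cdot)$, and choose $\rho\ge1$ with $2|\cS|e^{-2\rho^2}\le\xi/2$. Let $\omega_1,\dots,\omega_L$ be the circuits in hyperedges of $\cG$, and let $\nu$ be the rank of $\Gamma_{\cG}$. Express a basis of $\Gamma_{\cG}$ and its negatives through the vectors $\gamma_{\omega_l}$. In this way we fix, for each $\gamma\in\Gamma_{\cG}$, a representation
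\[
\gamma=\sum_{l=1}^Lt_l\gamma_{\omega_l},\qquad t_l\in\mathbb Z_{\ge0},\qquad\sum_lt_l\le C_0\|\gamma\|_\infty.
\]
One constant $C_0$ serves all of the finitely many hypergraphs. Put $K:=\rho+1+C_0(2\rho+1)$.

Consider pairs $(s,s')\in\cB(\rho)\times\cB(\rho+1)$ with $\gamma:=s'-s\in\Gamma_{\cG}$. Let $s_l:=s+\sum_{j\le l}t_j\gamma_{\omega_j}$. Then $s_l\in\cB(K)$ and $t_l\le K\sqrt n$. Call the pair \emph{bad} if $s_{l-1}$ is $(\omega_l,t_l)$-sensitive for some $l$ with $t_l\ge1$, or if $s'$ is $(\omega_l,1)$-sensitive for some swap $\omega_l$.

Suppose that $(s,s')$ is not bad and $N(\bz)=s$. Performing the switches in order gives a sequence $\bz''$ of count $s'$ with the same $\by$, the same $T_{\cG}$, and the same value of $f_n$. We claim that \emph{every} $\bz'$ of count $s'$ with this $\by$ and this $T_{\cG}$ has that value.

For $a,a'\in\cX_b$, write $a\approx_ba'$ if, at count $s'$, exchanging the entries of an $(a,b)$ position and an $(a',b)$ position preserves $f_n$. This holds when $a$ and $a'$ share a hyperedge. The relation is transitive, because all entries of $s'$ are positive and we can use a third position:
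\[
(a,a',a'')\to(a',a,a'')\to(a'',a,a')\to(a'',a',a).
\]
Hence $a\approx_ba'$ whenever $[a]_b=[a']_b$. The sequence $\bz'$ is obtained from $\bz''$ by such exchanges, and the claim follows.

We next count bad pairs. There are at most $Cn^{\nu/2}$ possible differences $\gamma$. For fixed $\gamma$, each map $s\mapsto s_l$ is a translation, so at most $2L\theta n^{d/2}$ choices of $s$ give a bad pair. In total there are at most $C\theta n^{(d+\nu)/2}$ bad pairs.

A coset $\cD$ of $\Gamma_{\cG}$ that meets $\cB(\rho)$ has at least $cn^{\nu/2}$ points in $\cB(\rho+1)$. Among them, choose a point $s_{\cD}$ that is the second entry of the fewest bad pairs. Summing over cosets, at most $C\theta n^{d/2}$ points $s\in\cB(\rho)$ form a bad pair with the point chosen in their coset.

Given $\by$ and a value of $T_{\cG}$ with coset $\cD$, output $f_n(\bz')$ for any $\bz'$ of count $s_{\cD}$ that matches these data. If there is none, output anything. By the claim, an error requires that $N(\bz)\notin\cB(\rho)$ or that $(N(\bz),s_{\cD})$ is bad. For every input of type $Q$, Lemma~\ref{lem:local} bounds the probability of this by $\xi/2+C\theta$. Take $\theta=\xi/(2C)$.
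\end{IEEEproof}

\section{Proofs of Corollaries \ref{cor:finite} and \ref{cor:explicit}}\label{app:cor}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:finite}]
The first claim follows from Theorem~\ref{thm:iid} and the discussion after \eqref{eq:Hstar}.

Suppose that $P_{XY}$ is positive. In the direct part, replace each $\cG(Q)$ by its partition into components. This keeps $T_{\cG(Q)}$ by Lemma~\ref{lem:T}(b), and it does not increase the entropy, by data processing. So the largest number $H([X]_\Pi|Y)$ not exceeding $H^*(\bmf)$ is an upper bound on the optimal rate. By the theorem, it equals $H^*(\bmf)$.

Finally, suppose that $H_{\cG}(X|Y)=0$. An optimal $W$ satisfies both $W\markov X\markov Y$ and $W\markov Y\markov X$. Hence $P_{W|X}(\cdot|a)$ is constant on each connected component of the bipartite graph $\cS$, and the $\cX$-letters of each component lie in one hyperedge. Then $T_{\cG}=T_{\{\cX\}}$, which is determined by $\by$ and $P_{\bx}$. If $H^*(\bmf)=0$, this applies to every $\cG(Q)$ in the direct part.
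\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:explicit}]
The data $(\bx^w,\by,Q)$ determine $N(\bz)$ modulo $\Gamma_w$. In case (a), for $w\in\cG$, they also determine each $f(z_i)$. So in all three cases $\cG\subseteq\cG_n(Q,0)$ for every $Q$, and $H^*(\bmf)\le H_{\cG}(X|Y)$.

Fix a small $\rho>0$. By the central limit theorem, the type $Q$ of $X^n$ satisfies $\|Q-P_X\|_\infty\le\rho/\sqrt n$ with probability bounded away from $0$ for large $n$. For such $Q$, every $s\in\cB_{nQ}(\rho)$ satisfies $\|s-nP_{XY}\|_\infty\le2\rho\sqrt n$. Let $w\notin\cG$.

In case (a), either a swap in $w$ changes the symbol-wise part, or a circuit in $w$ changes the sum. For that circuit $\omega$, every $s\in\cB_{nQ}(\rho)$ is $(\omega,1)$-sensitive.

In case (b), some circuit $\omega$ in $w$ changes the sum by a nonzero amount. On $\cB_{nQ}(\rho)$ the sum is within $O(\sqrt n)$ of $\tau_n$. For a large constant $K$ and $t=\lfloor K\sqrt n\rfloor$, a $t$-fold switch along $\omega$ or along its reverse crosses the threshold.

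In case (c), take $\rho$ so small that $f_n=1$ on $\cB_{nQ}(\rho)$. Some circuit in $w$ has $\gamma_\omega\ne0$. For large $K$, a $\lfloor K\sqrt n\rfloor$-fold switch along it makes $f_n=0$.

In each case, at least half of $\cB_{nQ}(\rho)$ is sensitive for one pair $(\omega,t)$. Lemma~\ref{lem:local} gives $\Delta_K(w)\ge c$. By Lemma~\ref{lem:few}, there is a fixed $\eta>0$ such that $\cG_n(Q,\eta)=\cG$ for all these $Q$ and large $n$. Hence $H^*(\bmf)\ge H_{\cG}(X|Y)$.
\end{IEEEproof}

\end{document}
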